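# Testing against a high-dimensional alternative away from the null: the maximal shortcoming of the score test in the normal linear model

Claude

*Autonomous unpublished manuscript*

## Abstract

The empirical Bayes score test of Goeman, van de Geer and van Houwelingen has the best average power in an infinitesimal neighbourhood of the null hypothesis. We determine how much it can lose at any distance from the null, in the normal linear model with a fixed design, a fixed level, and known or unknown error variance. Power may be averaged over any isotropic prior that, after Gaussian smoothing, satisfies a Poincaré inequality with a given constant. We show in finite samples that no test of the same level, even one tailored to the prior and the signal strength, gains more than a constant times $\rho_3$, a normalized third moment of the eigenvalues of the design. Conversely, once the sample size and the permitted Poincaré constant exceed fixed thresholds, every test loses at least a constant times $\min(1,\rho_3)$ against some such prior. For this class of priors the score test is therefore most stringent up to a factor that does not depend on the design. For priors with vanishing third moments the bound improves to the fourth moment $\rho_4$, and this order is sharp when $\rho_4$ is small.

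## 1 Introduction

When a regression model has many covariates, no test of the global null hypothesis is powerful in every direction, and it is natural to compare tests by their average power. Goeman et al. (2006) proved that a score test on the prior variance of the coefficients maximizes the average slope of the power function at the null (their Lemma 4). The result holds in general models and for any isotropic distribution of the direction. However, it describes only alternatives against which the power is essentially equal to the level.

This paper asks what remains of that optimality where the power is appreciable. We study the shortcoming of a test, which is the average power it gives up relative to the best test for the given prior and signal strength. In the normal linear model we bound the shortcoming of the score test uniformly over all signal strengths and over a class of priors defined by a Poincaré inequality. The bound is an explicit function of the eigenvalues of the design. We then prove a matching lower bound for all tests.

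Several earlier results are related. The shortcoming of locally most powerful tests in curved exponential families of fixed dimension was studied by Efron (1975) and Kallenberg (1981). Ingster et al. (2010) and Arias-Castro et al. (2011) found detection boundaries in regression with independent or weakly correlated covariates. Liu et al. (2022) chose a ridge-type statistic to limit the loss of power over unknown signal strengths. For the identity design, Kock and Preinerstorfer (2024) showed that the chi-squared test can be improved in only a small fraction of directions. More recently, Hansen et al. (2026) proved that a quadratic test of a covariance matrix attains the limiting power envelope for Gaussian and spherical priors, and Wang (2026) bounded the finite-sample loss of a quadratic rule against one-sparse alternatives in a diagonal model. To our knowledge, the order of the maximal shortcoming has not been determined for general designs or over a nonparametric class of priors.

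Sections 2 and 3 give the setting and two lemmas. The main results are in Sections 4 and 5, and Sections 6 and 7 examine nuisance parameters and sparse alternatives. All proofs are collected in Section 9.

## 2 Average power and shortcoming

Let $y\sim N(X\beta,\sigma^2I)$, where $X$ is an $n\times p$ matrix of any rank. We test $H_0:\beta=0$ at a fixed level $\alpha\in(0,1)$, allowing randomized tests, in two cases.

* **Case K.** It is known that $\sigma=1$. The score test rejects when $y'XX'y\ge k$.
* **Case U.** The variance is unknown, and a level $\alpha$ test must have size at most $\alpha$ for every $\sigma$. The score test rejects when $y'XX'y/y'y\ge k$.

In both cases $k$ is chosen to give size $\alpha$, and we write $\phi_S$ for the score test. Power is evaluated at $\sigma=1$. In case U this loses no generality, since $\phi_S$ and the class of level $\alpha$ tests are invariant under rescaling.

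Let $\beta=\tau b$, where $b$ has a prior distribution $\pi$. The *shortcoming* of a level $\alpha$ test $\phi$ with power function $w_\phi$ is
$$D(\phi;\pi,\tau)=\sup_\psi \mathrm E_\pi w_\psi(\tau b)-\mathrm E_\pi w_\phi(\tau b),$$
where the supremum is over all level $\alpha$ tests.

A random vector $x$ satisfies a Poincaré inequality with constant $\kappa$ if $\operatorname{Var}f(x)\le\kappa\,\mathrm E\|\nabla f(x)\|^2$ for all smooth $f$. Let $g\sim N(0,I)$ be independent of $b$. We write $\mathcal P_3(\kappa)$ for the class of priors such that $\mathrm Eb=0$, $\mathrm Ebb'=I$, and $b+g$ satisfies this inequality. Necessarily $\kappa\ge2$. The subclass $\mathcal P_4(\kappa)$ consists of those priors whose third moments $\mathrm Eb_ib_jb_l$ all vanish, as they do when $b$ and $-b$ have the same law.

Neither independence nor exchangeability of the coefficients is required. The following isotropic priors are covered, with $\kappa$ free of $p$:

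* the normal prior of ridge regression ($\kappa=2$) and the double exponential prior of the lasso ($\kappa=3$);
* the uniform distribution on the sphere of radius $\sqrt p$, $p\ge2$ ($\kappa=3$);
* independent coefficients with $|b_i|\le M$, possibly discrete ($\kappa=e^{4M^2}$, by Bardet et al., 2018, and tensorization);
* every log-concave prior, since isotropic log-concave laws satisfy a Poincaré inequality with an absolute constant (Bizeul et al., 2026; Song and Zhang, 2026). This result is used only for the present example.

For $m=3,4$ the maximal shortcoming is
$$D_m(\phi)=\sup\{D(\phi;\pi,\tau):\ \pi\in\mathcal P_m(\kappa),\ \tau>0\}.$$
A test that minimizes it is called most stringent.

Let $\lambda_1\ge\dots\ge\lambda_n\ge0$ be the eigenvalues of $XX'$. Put $\lambda_0=0$ in case K and $\lambda_0=n^{-1}\sum_{i=1}^n\lambda_i$ in case U, and define
$$v^2=\sum_{i=1}^n(\lambda_i-\lambda_0)^2,\qquad \rho_m=v^{-m}\sum_{i=1}^n\lambda_i^m .$$
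We assume throughout that $v>0$, since otherwise the score statistic is constant. In case K, the null skewness of the statistic is $2\sqrt2\rho_3$ and its excess kurtosis is $12\rho_4$.

## 3 The marginal model

Two facts about the marginal distribution of the data underlie the upper bound. The first says that this distribution is close to normal when each principal component carries little signal, even if the total signal is large. We write $\mathrm{KL}$ for Kullback–Leibler divergence.

**Lemma 1 (Distance from normality)** *Let $m\in\{3,4\}$. Suppose $x\in\mathbb R^n$ satisfies a Poincaré inequality with constant $\kappa$ and has the same moments as $N(0,I)$ up to order $m-1$. Let $u_i=a_ix_i+z_i$, where $a_i\ge0$ and $z\sim N(0,I)$ is independent of $x$. Then*
$$\mathrm{KL}\{\mathrm{law}(u)\,\|\,N(0,\operatorname{Cov}u)\}\le3\kappa^{m-1}\sum_ia_i^{2m}.$$

For small equal $a_i$, a bound of this order follows from Theorem 2.4 and Lemma 3.2 of Fathi (2021), and the repeated use of the Poincaré inequality is his idea. Our addition is to reveal the coordinates from the weakest to the strongest, so that each is charged only for its own $a_i$. This is what allows an arbitrary spectrum.

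The second fact converts distance between distributions into loss of power. A margin argument of the kind used by Audibert and Tsybakov (2007) turns a squared $L^2$ error $\eta$ into a loss of order $\eta^{2/3}$. Lemma 2 says that Gaussian smoothing reduces the loss to order $\eta$.

**Lemma 2 (Quadratic loss of power)** *Let $z\sim N(0,I_n)$ and let $u$ be independent of $z$. Let $F_0$ and $F$ be the densities of $u$ and of $(u+\sqrt3z)/2$ relative to $N(0,I_n)$, and put $\eta=\mathrm E\{F_0(z)^{1/2}-1\}^2$. Let $V=\sum_i\nu_iz_i^2-t$, where $0<\max_i\nu_i^2\le\|\nu\|^2/100$. Then every test $\psi$ satisfies*
$$\mathrm E\big[\{\psi(z)-1_{V\ge0}\}\{e^VF(z)-1\}\big]\le C\eta\,(1+\|\nu\|^{-1}),$$
*where $C$ is an absolute constant.*

The proofs of both lemmas are in Section 9.

## 4 Power of the score test

Our main result says that the score test is nearly most powerful at every distance from the null whenever $\rho_m$ is small.

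**Theorem 1 (Optimal power at every distance)** *There is a constant $C$, depending only on $\alpha$, such that in both cases K and U, for $m\in\{3,4\}$, every design with $v>0$, every $\pi\in\mathcal P_m(\kappa)$ and every $\tau>0$,*
$$D(\phi_S;\pi,\tau)\le C\kappa^{m-1}\rho_m .$$
*If the right-hand side is at most one, it may be multiplied by $\min(1,\tau^2v)^{m-1}$.*

The slope property of Goeman et al. (2006) says that a competing test gains at most $o(\tau^2)$ as $\tau\to0$. For the priors and designs in the last sentence of Theorem 1, the gain is $O(\tau^4)$, or $O(\tau^6)$ if the third moments vanish. More importantly, it is bounded uniformly in $\tau$, and the competitor may depend on $\tau$ and $\pi$. For example, on a sphere of any radius, no test exceeds the average power of $\phi_S$ by more than a constant times $\rho_4$.

The comparison also holds in most individual directions.

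**Corollary 1 (Most directions)** *Under the conditions of Theorem 1, every level $\alpha$ test $\phi$ satisfies*
$$\mathrm E_\pi\{w_\phi(\tau b)-w_{\phi_S}(\tau b)\}_+\le C(\alpha,\kappa)\,\rho_m^{1/16}.$$

The proof uses concentration of the power function, following Kock and Preinerstorfer (2024). Their bound for the identity design and the spherical prior has an exponential tail. We do not claim that the exponent $1/16$ is sharp.

## 5 A lower bound for all tests

Could another test have a maximal shortcoming of smaller order? To answer this we use the fact that a nearly most powerful test must nearly coincide with the Neyman–Pearson test. The principle is standard; see Hansen et al. (2026) for a quantitative version.

**Lemma 3 (Approximate uniqueness)** *Along a sequence of designs, let $P$ be a null distribution and $Q$ the marginal distribution of $y$ under some prior, with $\mathrm{KL}(Q\|P)$ bounded. Suppose that $\log(dQ/dP)=Y+c_n+o_P(1)$, with $c_n$ nonrandom. Suppose also that the statistic $Y$ is scale invariant in case U, and converges under $P$ to a continuous law giving mass $\alpha$ to $[t,\infty)$. If level $\alpha$ tests $\phi$ have shortcoming tending to zero against $Q$, then $\mathrm E_P|\phi-1_{Y\ge t}|\to0$.*

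Different priors lead to slightly different Neyman–Pearson tests, and no single test can agree with all of them. Theorem 2 measures the resulting loss.

**Theorem 2 (Unavoidable shortcoming)** *Let $\kappa\ge e^8$. There is $c>0$, depending only on $\alpha$, such that in both cases K and U, for every design with $v>0$ and $n\ge1/c$, every level $\alpha$ test $\phi$ satisfies*

*(i) $D_3(\phi)\ge c\min(1,\rho_3)$;*

*(ii) $D_4(\phi)\ge c\rho_4$, provided $\rho_4\le c$.*

Since a shortcoming is at most one, the two theorems give the following.

**Corollary 2 (Most stringent up to a constant)** *Fix $\alpha$ and $\kappa\ge e^8$. For all designs with $v>0$ and $n\ge 1/c$,*
$$D_3(\phi_S)\ \asymp\ \inf_\phi D_3(\phi)\ \asymp\ \min(1,\rho_3),$$
*with constants depending only on $\alpha$ and $\kappa$. If also $\rho_4\le c$, then $D_4(\phi_S)\asymp\inf_\phi D_4(\phi)\asymp\rho_4$.*

Thus, as $n\to\infty$, some test attains the power envelope uniformly over $\mathcal P_3(\kappa)$ and $\tau$ if and only if $\rho_3\to0$. Whenever such a test exists, the score test is one, and it converges at the best possible rate. For an orthogonal design in case K, the two rates are $p^{-1/2}$ and $p^{-1}$.

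## 6 Nuisance parameters

With unknown variance, ratios of quadratic forms are known to be locally best among invariant tests (King and Hillier, 1985). Theorem 1 does not restrict the competitors to be invariant. Its proof compares the alternative with a single, nearly least favourable null variance, in the manner of Lehmann and Stein (1948).

An unknown variance affects the bounds only through the centring in $v$, but this can matter a great deal when $p\gg n$. Suppose all $\lambda_i$ are of order $p$ and, in case U, $v$ is of order $n\sqrt p$, as is typical for independent standard normal covariates. Then $\rho_3\asymp n^{-1/2}$ in case K, whereas $\rho_3\asymp p^{3/2}/n^2$ in case U. With unknown variance, uniform attainment of the envelope in Corollary 2 is then possible exactly when $p=o(n^{4/3})$. The priors that witness the lower bound are aligned with the principal components of $X$.

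An intercept or other nuisance covariates can be removed by passing to orthonormal residual contrasts. The theorems then apply to the projected design, among tests based on those contrasts.

## 7 Sparse alternatives

The slope property requires only an isotropic prior. Away from the null, some further condition is needed. Take case K with $X=I_p$, and let $b$ have a single nonzero entry $\pm\sqrt p$, with uniformly random position and sign. At $\tau^2=p^{-3/4}$, the nonzero coefficient has size $p^{1/8}$, so the test based on $\max_i|y_i|$ has power tending to one. The score statistic has noncentrality $p^{1/4}=o(\sqrt p)$, so its power tends to $\alpha$. The shortcoming tends to $1-\alpha$, although $\rho_4=1/p$. Theorem 1 therefore cannot hold over all isotropic priors.

## 8 Discussion

In the normal linear model, and for priors satisfying a smoothed Poincaré inequality, a test derived from an infinitesimal argument is close to the best available at every signal strength. How close is determined, up to constants, by a quantity that can be computed from the design before any outcome is observed.

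The results have limits. Unlike the slope property, they are proved only for the normal linear model. The constants depend on $\alpha$, so there is no conflict with the gains reported by Liu et al. (2022) at very small levels. Finally, when a few principal components dominate the design, $\rho_3$ is not small. Theorem 2 then shows that every test has a maximal shortcoming bounded away from zero, but it does not identify the test with the best constant.

## 9 Proofs

We write $H_j$ for the monic Hermite polynomials and $\|\cdot\|_q$ for $L^q$ norms. The squared Hellinger distance is $\mathrm{Hel}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, which is at most $\mathrm{KL}(P\|Q)$.

**Proof of Lemma 1.** Order the coordinates so that $a_1\ge\dots\ge a_n$. By the chain rule, the divergence equals
$$\sum_i\mathrm E\,\mathrm{KL}\{\mathrm{law}(u_i\mid u_{i+1},\dots,u_n)\,\|\,N(0,1+a_i^2)\}.$$
Each subvector $(x_i,\dots,x_n)$ satisfies the hypotheses. It therefore suffices to bound the first term by $3\kappa^{m-1}a^{2m}$, where $a=a_1$.

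Let $s^2=1+a^2$, let $q$ be the density of $u$, and put
$$r(u)=\partial_1\log q(u)+u_1/s^2=s^{-2}\,\mathrm E(ax_1-a^2z_1\mid u).$$
By the Gaussian logarithmic Sobolev inequality (Gross, 1975), the first term is at most $s^2\|r\|_2^2/2$.

Let $G(x)=\mathrm E_z\,r(a_1x_1+z_1,\dots,a_nx_n+z_n)$. This is a smooth function. Its derivative $\partial_{i_1}\cdots\partial_{i_j}G$ is $a_{i_1}\cdots a_{i_j}$ times the expectation over $z$ of $r$ multiplied by the corresponding multivariate Hermite polynomial. Bessel's inequality gives
$$\mathrm E\|\nabla^jG(x)\|^2\le j!\,a^{2j}\|r\|_2^2 .$$
Since $\partial_1G=a\,\mathrm E_z(z_1r)$, we also have
$$s^2\|r\|_2^2=\mathrm E\{(ax_1-a^2z_1)r(u)\}=a\,\mathrm E\{x_1G(x)-\partial_1G(x)\}.$$

By the moment assumption, the last expectation is unchanged if we subtract from $G$ a polynomial of degree at most $m-2$. Choose its coefficients, from the highest degree down, so that the remainder $\tilde G$ has $\mathrm E\nabla^j\tilde G=0$ for $0\le j\le m-2$. Applying the Poincaré inequality $m-1$ times gives $\mathrm E\tilde G^2\le\kappa^{m-1}\mathrm E\|\nabla^{m-1}G\|^2$. As $\mathrm E\partial_1\tilde G=0$ and $\mathrm Ex_1^2=1$,
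$$s^2\|r\|_2^2\le a\|\tilde G\|_2\le\{(m-1)!\,\kappa^{m-1}\}^{1/2}a^m\|r\|_2 .$$
Hence $s^2\|r\|_2^2/2\le(m-1)!\,\kappa^{m-1}a^{2m}/2$, as required. $\square$

**Proof of Lemma 2.** Let $Tf(x)=\mathrm Ef\{(x+\sqrt3z)/2\}$, so that $F=TF_0$. Write $F_0-1=f_0+r_0$, where $f_0=(F_0-1)1_{F_0\le4}$. Then
$$f_0^2\le9(\sqrt{F_0}-1)^2,\qquad 0\le r_0\le3(\sqrt{F_0}-1)^2 .$$
The function $f=Tf_0$ is smooth and bounded, with bounded gradient. Hypercontractivity (Nelson, 1973) gives $\|f\|_4\le\|f_0\|_2$, and the Hermite expansion gives $\|\nabla f\|_2\le\|f_0\|_2$. Thus
$$\|f\|_4^2\le9\eta,\quad\|\nabla f\|_2^2\le9\eta,\quad \mathrm E|F-1-f|\le3\eta,\quad \mathrm P(F<\tfrac12)\le \mathrm P(f<-\tfrac12)\le36\eta .$$

If $V<0$, the integrand in the lemma is at most $e^V(F-e^{|V|})_+\le(F-1-|V|)_+$. If $V\ge0$, it is at most $(1-F-VF)_+$. In either case it is at most
$$(|F-1|-|V|/2)_++1_{F<1/2}.$$
With $U=V/2$, it remains to show that $\mathrm E(|f|-|U|)_+\le C\eta/\|\nu\|$.

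Let $M=\operatorname{diag}(\nu)/2$, and define
$$\Psi=\int_{-\infty}^{U}(|f|-|x|)_+\,dx,\qquad \omega=\frac{Mz}{2\|Mz\|^2}.$$
Then $0\le\Psi\le f^2$ and $\omega'\nabla U=1$. Also $\nabla\Psi=(|f|-|U|)_+\nabla U+\chi\nabla|f|$ almost everywhere, with $0\le\chi\le2|f|$. Gaussian integration by parts in $\mathrm E(\omega'\nabla\Psi)$, followed by Hölder's inequality, yields
$$\mathrm E(|f|-|U|)_+\le\|f\|_4^2\,\|z'\omega-\operatorname{div}\omega\|_2+2\|f\|_4\|\omega\|_4\|\nabla f\|_2,\tag{1}$$
where
$$|z'\omega-\operatorname{div}\omega|\le\frac{|z'Mz-\operatorname{tr}M|+\max_i|\nu_i|}{2\|Mz\|^2}.$$
To justify the integration by parts, replace $\|Mz\|^2$ by $\|Mz\|^2+\epsilon$ in $\omega$ and let $\epsilon\downarrow0$. The same bounds hold for every $\epsilon$.

Put $\tilde\nu=\nu/\|\nu\|$. By concavity, $\log(1+2x\tilde\nu_i^2)\ge100\tilde\nu_i^2\log(1+x/50)$ for $x\ge0$. Therefore
$$\mathrm E\Big(\sum_i\tilde\nu_i^2z_i^2\Big)^{-4}=\frac16\int_0^\infty x^3\prod_i(1+2x\tilde\nu_i^2)^{-1/2}dx\le\frac16\int_0^\infty\frac{x^3\,dx}{(1+x/50)^{50}}<\infty .$$
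Since $\|z'Mz-\operatorname{tr}M\|_4\le C\|\nu\|$, both norms involving $\omega$ in (1) are at most $C/\|\nu\|$. $\square$

**Canonical coordinates.** In the remaining proofs we express $y$ and $b$ in the left and right singular vectors of $X$, so that
$$y_i=\sqrt{\mu_i}\,b_i+z_i,\qquad\mu_i=\tau^2\lambda_i,\qquad i=1,\dots,n,$$
with $z\sim N(0,I)$. Where $\lambda_i=0$ we take $b_i$ to be an independent standard normal variable. Rotation, projection and this padding preserve $\mathcal P_m(\kappa)$. We write $h=\tau^2v$ and note that $1/n\le\rho_4\le\rho_3^{4/3}$.

We shall need the following bounds for $\Delta=\sum_i\delta_i(b_i^2-1)$:
$$\mathrm E\Delta^2\le8\kappa\|\delta\|^2,\qquad \mathrm E\Delta^4\le C\kappa^3\|\delta\|^4.\tag{2}$$
To see them, put $x=b+g$ and $f=\sum_i\delta_i(x_i^2-2)$. As $\Delta=\mathrm E(f\mid b)$, it suffices to bound the moments of $f$. The Poincaré inequality gives $\mathrm Ef^2\le8\kappa\|\delta\|^2$. Applied to both $f$ and $f^2$, it gives $\|f\|_4^2\le5\kappa\|\nabla f\|_4^2$. Finally, $\|\nabla f\|_4^2=4\|\sum_i\delta_i^2x_i^2\|_2\le4(2+\sqrt{8\kappa})\|\delta\|^2$.

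**Proof of Theorem 1.** Constants may depend on $\alpha$. Rescale $X$ so that $v=1$, and write $\rho=\rho_m$. We may assume that $\kappa^{m-1}\rho$ is below a small constant, since otherwise there is nothing to prove. Then $\rho_4\le\rho$ and $n$ is large.

*Step 1: the critical region.* The score test rejects when $\sum_id_iy_i^2\ge k_1$, where $d_i=\lambda_i-k_0$. Here $(k_0,k_1)=(0,k)$ in case K and $(k_0,k_1)=(k,0)$ in case U. Chebyshev's inequality under the null gives $|\sum_id_i-k_1|\le C\|d\|$. In case K, $\|d\|=1$. In case U, $\|d\|^2=1+(\sum_id_i)^2/n$, so $\|d\|^2\le2$ and $|k_0-\lambda_0|\le C/n$. In both cases,
$$1\le\|d\|^2\le2,\qquad\Big|\sum_id_i-k_1\Big|\le C,\qquad\Big|k_0\sum_id_i\Big|\le Ck_0,\qquad nk_0^4+\sum_id_i^4\le C\rho_4.\tag{3}$$

*Step 2: strong signals.* Suppose $h>\rho^{-1/8}$, and write
$$\sum_id_iy_i^2-k_1=h\sum_id_i\lambda_ib_i^2+2\sqrt h\sum_id_i\sqrt{\lambda_i}\,b_iz_i+\Big(\sum_id_iz_i^2-k_1\Big).$$
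By (3), $\sum_id_i\lambda_i=\|d\|^2+k_0\sum_id_i\ge3/4$ and $\sum_id_i^2\lambda_i^2\le C\rho$. By (2), the first term is therefore at least $h/2$ except with probability $C\kappa\rho$.

The fourth moment of the second term is
$$48h^2\,\mathrm E\Big(\sum_id_i^2\lambda_ib_i^2\Big)^2\le C\kappa h^2\Big(\sum_id_i^2\lambda_i\Big)^2\le C\kappa h^2\rho .$$
The third term has a bounded eighth moment. Each of these two terms thus exceeds $h/4$ in absolute value with probability at most $C\kappa\rho$. The average power of $\phi_S$ is at least $1-C\kappa\rho$, which proves the theorem in this range.

*Step 3: tilting the alternative back to the null.* From now on $h\le\rho^{-1/8}$. Put
$$\nu_i=hd_i,\qquad\gamma=hk_0,\qquad\zeta=h^4\rho_4,\qquad V=\tfrac12\Big(\sum_i\nu_iy_i^2-hk_1\Big).$$
Then $\mu_i=\nu_i+\gamma$ and $\phi_S=1_{V\ge0}$. By (3),
$$\sum_i(\mu_i^4+\nu_i^4+\gamma^4)\le C\zeta\le C\rho^{1/2},$$
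so we may assume that $\mu_i$, $|\nu_i|$ and $\gamma$ are at most $1/100$.

Let $\delta_i=\mu_i\nu_i/(1+\nu_i)$, let $\Delta$ be as in (2), and let $\mathcal E=\{|\Delta|\le1\}$. Then
$$\mathrm E\Delta^2\le C\kappa\zeta,\qquad\pi(\mathcal E^c)\le C\kappa^3\zeta^2.\tag{4}$$
In particular $\pi(\mathcal E)>0$, because $\kappa\zeta\le\kappa\rho^{1/2}$ is small.

Let $Q^\circ$ be the sub-probability law of $y$ on the event $\mathcal E$. Completing the square in each $y_i$ gives $e^{-V}dQ^\circ=Z\,d\tilde Q$. Here $\tilde Q$ is the law of the vector with coordinates
$$\frac{\sqrt{\mu_i}\,b_i}{1+\nu_i}+\frac{z_i}{\sqrt{1+\nu_i}},\qquad b\sim\tilde\pi,\qquad d\tilde\pi\propto1_{\mathcal E}e^{-\Delta/2}d\pi,$$
and
$$Z=\exp\Big[\tfrac12\Big\{hk_1-\sum_i\log(1+\nu_i)-\sum_i\delta_i\Big\}\Big]\,\mathrm E_\pi(1_{\mathcal E}e^{-\Delta/2}).$$
We have $-\log(1+\nu_i)\le-\nu_i+0.51\nu_i^2$ and $\delta_i=\gamma\nu_i+(1-\gamma)\nu_i^2/(1+\nu_i)\ge\gamma\nu_i+0.98\nu_i^2$. With (3), these give
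$$Z\le C\exp(Ch-h^2/5).\tag{5}$$

The distribution $P=N\{0,(1+\gamma)I\}$ belongs to the null hypothesis in both cases. Hence $\mathrm E_P(\psi-\phi_S)\le0$ for every level $\alpha$ test $\psi$. With $F=d\tilde Q/dP$, it follows that
$$D(\phi_S;\pi,\tau)\le\pi(\mathcal E^c)+Z\sup_\psi\mathrm E_P\{(\psi-\phi_S)(e^VF-1)\}.\tag{6}$$

*Step 4: the tilted law is close to the null.* Under $\tilde Q$, the vector $y/\sqrt{1+\gamma}$ has the law of $(u+\sqrt3z^*)/2$, where $z^*$ is an independent standard normal vector and
$$u_i=A_ib_i+B_iz_i,\qquad A_i^2=\frac{4\mu_i}{(1+\gamma)(1+\nu_i)^2},\qquad B_i^2=\frac4{(1+\gamma)(1+\nu_i)}-3 .$$
We bound $\eta=\mathrm{Hel}^2\{\mathrm{law}(u),N(0,I)\}$ by three comparisons.

First, replace $\tilde\pi$ by $\pi$. Since $|1_{\mathcal E}e^{-\Delta/4}-1|\le|\Delta|$, we have $\mathrm{Hel}^2(\tilde\pi,\pi)\le4\mathrm E\Delta^2\le C\kappa\zeta$. The same bound holds for the induced laws of $u$.

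Second, under $\pi$ the vector $u$ has the same law as the vector with coordinates $A_i(b_i+g_i)+(B_i^2-A_i^2)^{1/2}z_i$. Rescale its coordinates and apply Lemma 1 with $x=(b+g)/\sqrt2$ and $a_i^2=2A_i^2/(B_i^2-A_i^2)\le10\mu_i$. The divergence from the normal law with the same covariance is at most $C\kappa^{m-1}h^m\rho$.

Third, that covariance is diagonal, with entries
$$A_i^2+B_i^2=\frac{4(1+2\nu_i+\gamma)}{(1+\gamma)(1+\nu_i)^2}-3=1+O(\nu_i^2+\gamma^2).$$
The divergence of this normal law from $N(0,I)$ is therefore at most $C\zeta$.

The triangle inequality now gives $\eta\le C\kappa^{m-1}\rho(h^m+h^4)$. By (3), Lemma 2 applies to $V$ as a function of $y/\sqrt{1+\gamma}$, and its coefficient vector has norm at least $h/2$. Combining this with (4)–(6),
$$D(\phi_S;\pi,\tau)\le C\kappa^3h^8\rho_4^2+C\kappa^{m-1}\rho\,h^{m-1}(1+h)^2e^{Ch-h^2/5}.$$
We have $\kappa^3\rho_4^2\le\kappa^{m-1}\rho^2$. For $m=3$ this follows from $\rho_4\le\rho^{4/3}$ and $\kappa^2\rho\le1$. Also $h^8\rho\le\min(1,h^8)$. Both terms are thus at most $C\kappa^{m-1}\rho\min(1,h)^{m-1}$. $\square$

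**Proof of Corollary 1.** We may assume that $\rho=\rho_m$ is small. If $h>\rho^{-1/8}$, the result follows from Step 2. Otherwise $\mu_1\le h\rho_4^{1/4}\le\rho^{1/8}$. Given $b$, represent $y_i$ as $\sqrt{\mu_i}(b_i+g_i)+\sqrt{1-\mu_i}\,z_i$. By Bessel's inequality, $\mathrm E_z(\phi-\phi_S)$ has squared gradient at most $2\mu_1$ as a function of $b+g$. The Poincaré and Jensen inequalities show that the difference of the power functions has variance at most $2\kappa\mu_1$ under $\pi$. The mean of its positive part is therefore at most $D(\phi_S;\pi,\tau)+(2\kappa\mu_1)^{1/2}$. $\square$

**Proof of Lemma 3.** Bounded divergence makes $L=dQ/dP$ uniformly integrable under $P$. Since $\mathrm E_PL=1$ and $Y$ is tight, $c_n$ is bounded. The test $1_{Y\ge t}$ has size $\alpha+o(1)$, which is free of $\sigma$ in case U. It therefore has level $\alpha$ after multiplication by a factor $1-o(1)$. It differs from $\psi=1\{L\ge e^{t+c_n}\}$ with vanishing probability under $P$, and hence under $Q$. Consequently
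$$\mathrm E_P\{|\psi-\phi|\,|L-e^{t+c_n}|\}=\mathrm E_Q(\psi-\phi)-e^{t+c_n}\mathrm E_P(\psi-\phi)\le o(1).$$
The limit law of $Y$ has no atom at $t$, so $\mathrm E_P|\psi-\phi|\to0$. $\square$

**Proof of Theorem 2.** If the theorem is false, there is a sequence of designs with $n\to\infty$, and of level $\alpha$ tests $\phi$, such that $D_m(\phi)=o\{\min(1,\rho_m)\}$. Passing to a subsequence, either $\rho_m\to0$, or $m=3$ and $\rho_3$ is bounded away from zero. We obtain a contradiction in each situation. Below, "const" denotes a nonrandom quantity that may vary along the sequence.

*Step 1: priors and likelihood ratios.* We shall choose $\tau$ so that $h$ and $\sum_i\mu_i^m$ are bounded, $\mu_1\le1/2$, and $\mu_0=\tau^2\lambda_0\to0$. Let $P=N\{0,(1+\mu_0)I\}$, and in this proof put $z=y/\sqrt{1+\mu_0}$. Probabilities refer to $P$. The normal prior gives a marginal law $Q_0$ with
$$\ell_0=\log\frac{dQ_0}{dP}=\sum_i\theta_i(z_i^2-1)+\text{const},\qquad\theta_i=\frac{\mu_i-\mu_0}{2(1+\mu_i)}.$$
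Here $\sum_i\theta_i^2\le h^2/4$. In case U the sum $2\sum_i\theta_i=-\sum_i(\mu_i-\mu_0)^2/\{(1+\mu_i)(1+\mu_0)\}$ is also bounded.

For $s\in[1,\sqrt2]$, let $\xi_s$ equal $s$ with probability $1/(1+s^2)$ and $-1/s$ otherwise. It has mean zero, variance one and third moment $s-1/s$. Consider priors under which the $b_i$ are independent, distributed as $\pm\xi_s$ (with a fixed sign) for $i$ in a set $\mathcal A$, and standard normal in all other directions. They belong to $\mathcal P_3(e^8)$, and to $\mathcal P_4(e^8)$ if $s=1$.

The resulting marginal law $Q$ has the same covariance as $Q_0$, so $\mathrm{KL}(Q\|P)=\mathrm{KL}(Q\|Q_0)+\mathrm{KL}(Q_0\|P)$. The last term is at most $Ch^2$. The first is bounded by Lemma 1, applied to $(b+g)/\sqrt2$ with $a_i^2=2\mu_i/(1-\mu_i)$. Thus $\mathrm{KL}(Q\|P)$ is bounded.

Unless stated otherwise, take $\xi=\xi_{\sqrt2}$ if $m=3$ and $\xi=\xi_1$ if $m=4$. Then $\delta=\mathrm EH_m(\xi)/m!\ne0$. If $\mu_1\to0$, we claim that
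$$\log\frac{dQ}{dQ_0}=\text{const}+\delta\sum_{i\in\mathcal A}\mu_i^{m/2}H_m(z_i)+o_P\Big\{\Big(\sum_{i\in\mathcal A}\mu_i^m\Big)^{1/2}\Big\}.\tag{7}$$
Indeed, $\mathrm E\exp(a\xi x-a^2\xi^2/2)=\sum_ja^j\,\mathrm E(\xi^j)H_j(x)/j!$. Since $\xi$ is bounded, the $(m+1)$-th derivative in $a$ of the logarithm is $O\{(1+|x|)^{m+1}\}$ for $|a|\le1$. The same is true for a standard normal $\xi$, by the explicit formula. The two logarithms therefore differ by
$$\delta a^mH_m(x)+O\{a^{m+1}(1+|x|)^{m+1}\}.$$
Put $a=\sqrt{\mu_i}$ and $x=y_i$, and note that $\|H_m(y_i)-H_m(z_i)\|_2\to0$. The remainders are independent with total variance $o(\sum_{\mathcal A}\mu_i^m)$, which proves (7).

In case U, Lemma 3 requires scale invariant statistics. We obtain them by replacing $z$ with $\vartheta z$, where $\vartheta=\sqrt n/\|z\|=1+o_P(1)$. This changes each statistic to which we apply that lemma by $o_P(1)$. For the quadratic forms this holds because $\sum_i\theta_i$ is bounded. For the cubic sum it follows from $H_3(\vartheta x)=\vartheta^3H_3(x)+3\vartheta(\vartheta^2-1)x$. For continuous functions of $z_1$ it is immediate.

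*Step 2: conditional Neyman–Pearson tests.* In Steps 2–4 suppose that $\rho=\rho_m\to0$. Take $v=1$ and $\tau^2=h$, a large constant chosen below. Let $\mathcal A=\{1,3,\dots,2\lfloor n/2\rfloor-1\}$, and let $\mathcal B$ be its complement. The sequence $(\lambda_i-\lambda_0)^2$ first decreases and then increases, and its maximum tends to zero. Therefore
$$\sum_{\mathcal A}\lambda_i^m\ge\rho/3,\qquad\sum_{\mathcal A}\theta_i^2\to h^2/8,\qquad\sum_{\mathcal B}\theta_i^2\to h^2/8,\qquad\sum_i\theta_i^4\le h^4\rho.\tag{8}$$
Let $Q_1$ be the marginal law for this $\mathcal A$, and put $\ell_1=\log(dQ_1/dP)$. Let $R=\|y\|$ in case U, and let $R$ be constant in case K.

By (7), (8) and the central limit theorem, both $\ell_0$ and $\ell_1$ equal $Y-h^2/4+o_P(1)$, where $Y$ is independent of $R$ and converges to $N(0,h^2/2)$. The constant $-h^2/4$ is identified by uniform integrability and $\mathrm E_Pe^{\ell_j}=1$. Lemma 3 gives $\mathrm E_P(\phi\mid R)\to\alpha$ in probability.

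For $j=0,1$, choose $t_j=t_j(R)$ so that $\phi_j=1\{\ell_j\ge t_j\}$ has the same conditional size given $R$ as $\phi$. This is possible because the conditional laws are continuous. Where the conditional size is zero or one, set $\phi_j=\phi$ instead; this event has vanishing probability and is excluded below. Since $R$ is sufficient under the null, each $\phi_j$ has level $\alpha$. Moreover, with $\Phi$ the standard normal distribution function,
$$t_j\to-h^2/4+h\,\Phi^{-1}(1-\alpha)/\sqrt2\quad\text{in probability}.\tag{9}$$

The shortcoming of $\phi$ against $Q_j$ is at least $\mathrm E_{Q_j}(\phi_j-\phi)=\mathrm E_P\{|\phi_j-\phi|\,|e^{\ell_j}-e^{t_j}|\}$. When $\phi_0\ne\phi_1$ we have $|\phi_0-\phi|+|\phi_1-\phi|=1$. Hence
$$2D_m(\phi)\ge\mathrm E_P\Big[1_{\phi_0\ne\phi_1}\min_j|e^{\ell_j}-e^{t_j}|\Big].\tag{10}$$

*Step 3: the two boundaries are separated.* Put
$$\Gamma=(\ell_1-t_1)-(\ell_0-t_0),\qquad\epsilon=\frac{|\delta|}6\Big(\sum_{\mathcal A}\mu_i^m\Big)^{1/2}.$$
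The variable $\Gamma$ depends only on $(y_{\mathcal A},R)$. By (8), $\epsilon\ge c_1h^{m/2}\sqrt\rho$ for an absolute $c_1>0$, and $\epsilon\to0$.

Let $T=\sum_{\mathcal A}\mu_i^{m/2}H_m(z_i)/(\sum_{\mathcal A}\mu_i^m)^{1/2}$, and define $T^*$ in the same way with $z_{i+1}$ in place of $z_i$. These variables are independent, with variance $m!$ and bounded fourth moments. The Paley–Zygmund inequality gives $\mathrm P(|T-T^*|\ge2)\ge2c_2$ for an absolute $c_2>0$. Since $(T,R)$ and $(T^*,R)$ have the same law, $\mathrm P\{|T-f(R)|\ge1\}\ge c_2$ for every function $f$. By (7),
$$\mathrm P(|\Gamma|\ge3\epsilon)\ge c_2-o(1).\tag{11}$$

Let $J=[-2\epsilon,-\epsilon]$ if $\Gamma>0$, and $J=[\epsilon,2\epsilon]$ otherwise. If $|\Gamma|\ge3\epsilon$ and $\ell_0-t_0\in J$, then $\phi_0\ne\phi_1$ and both $|\ell_j-t_j|$ are at least $\epsilon$.

*Step 4: the probability between the boundaries.* Write $\ell_0=Y_{\mathcal A}+Y_{\mathcal B}+\text{const}$, where $Y_{\mathcal B}=\sum_{\mathcal B}\theta_i(z_i^2-1)$ and $Y_{\mathcal A}$ is defined likewise. In case K, put $Y^\circ=Y_{\mathcal B}$ and $\bar\theta=0$. In case U, let $n'=|\mathcal B|$, let $\bar\theta$ be the mean of the $\theta_i$ on $\mathcal B$, and put $r^2=\sum_{\mathcal B}z_i^2$ and $Y^\circ=n'\sum_{\mathcal B}(\theta_i-\bar\theta)z_i^2/r^2$. Then
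$$Y_{\mathcal B}=(r^2/n')Y^\circ+(r^2-n')\bar\theta .$$
Here $r$ is a function of $(y_{\mathcal A},R)$ and $r^2/n'\to1$ in probability. The $\theta_i$ are monotone with bounded sum, so $\bar\theta=O(1/n)$ and the last term is $o_P(1)$. In both cases $Y^\circ$ is independent of $(y_{\mathcal A},R)$, and $\varsigma^2=2\sum_{\mathcal B}(\theta_i-\bar\theta)^2\to h^2/4$.

For every fixed $M$, eventually
$$\sup_{|x|\le M}|\mathrm P(Y^\circ\le\varsigma x)-\Phi(x)|\le C_1\sqrt\rho,\tag{12}$$
with $C_1$ absolute. Indeed, the Berry–Esseen error for $\sum_ie_i(z_i^2-1)$ is at most $C(\sum_ie_i^4)^{1/2}/\sum_ie_i^2$. With (8), this proves (12) in case K. In case U the event in (12) is
$$\sum_{\mathcal B}(\theta_i-\bar\theta-\varsigma x/n')(z_i^2-1)\le\varsigma x .$$
This sum has variance $\varsigma^2(1+2x^2/n')$, and the same bound applies because $1/n\le\rho$.

Given $(y_{\mathcal A},R)$, the event $\ell_0-t_0\in J$ requires $Y^\circ/\varsigma$ to lie in an interval of length $\{2+o_P(1)\}\epsilon/h$. By (9), its endpoints are
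$$\sqrt2\,\Phi^{-1}(1-\alpha)-2Y_{\mathcal A}/h+o_P(1).$$
Their limit law is normal with variance one and does not depend on $h$. By (11), we can choose $M$, depending only on $\alpha$, so that eventually the following hold together with probability at least $c_2/2$:

* $|\Gamma|\ge3\epsilon$, and both $t_j$ are within one of their limit;
* the interval lies in $[-M,M]$ and has length at least $\epsilon/h$.

On this event, (12) shows that the conditional probability of $\ell_0-t_0\in J$ is at least
$$\{c_1\Phi'(M)h^{m/2-1}-2C_1\}\sqrt\rho .$$
Choose $h$ so large that the factor in braces is at least one. Then (10) is at least a positive constant times $\epsilon\sqrt\rho$, and hence times $\rho$. This contradicts $D_m(\phi)=o(\rho)$.

*Step 5: $m=3$ and $\rho_3$ bounded away from zero.* Choose $\tau$ so that $\sum_i\mu_i^3=1/8$. Then $h=\rho_3^{-1/3}/2$ is bounded, $\mu_1\le1/2$ and $\mu_0\le n^{-1/3}$. Pass to a subsequence along which $\sum_i\theta_i^2$ converges and $\sqrt{\mu_1}\to a$.

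Suppose first that $a=0$. Take $\mathcal A=\{1,\dots,n\}$ and the two priors built from $\xi$ and $-\xi$. By (7) and Lyapunov's theorem, their log likelihood ratios converge jointly, after subtraction of constants, to $N_1+N_2$ and $N_1-N_2$. Here $N_1$ and $N_2$ are independent centred normal variables, and $N_2$ is nondegenerate. By Lemma 3, $\phi$ agrees asymptotically with both upper-tail tests. This is impossible, because the events $\{N_1+N_2\ge t\}$ and $\{N_1-N_2\ge t\}$ differ with positive probability.

Suppose next that $a>0$. Along a further subsequence, $\sum_{i\ge2}\theta_i(z_i^2-1)$ converges in law to a variable $U$, independent of $z_1$. Compare the normal prior with the prior built from $\xi_s$ on $\mathcal A=\{1\}$. After subtraction of constants, the log likelihood ratios converge jointly to
$$U+\theta z_1^2\quad\text{and}\quad U+\log G_s(z_1),$$
where $\theta=a^2/\{2(1+a^2)\}$ and $G_s(x)=\mathrm E\exp(a\xi_sx-a^2\xi_s^2/2)$. Both functions of $z_1$ are strictly convex, so both limit laws are continuous. By Lemma 3, the acceptance regions $\{U+\theta z_1^2<t\}$ and $\{U+\log G_s(z_1)<t_s\}$, each of probability $1-\alpha$, agree almost surely.

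The event $U<t$ has positive probability. For almost every $U$ in this event, the sections of the two regions are open intervals and must coincide. Hence $G_s(x)=G_s(-x)$ at $x=\{(t-U)/\theta\}^{1/2}$. Fix $x_0>0$ in the support of this variable; the choice does not depend on $s$. By continuity, $G_s(x_0)=G_s(-x_0)$, which reads
$$e^{-a^2s^2/2}\sinh(asx_0)=s^2e^{-a^2/(2s^2)}\sinh(ax_0/s)\qquad\text{for all }s\in[1,\sqrt2].$$
Both sides are analytic for $s>0$, so they must agree for all such $s$. As $s\to\infty$, the left side tends to zero and the right side to infinity. This contradiction completes the proof. $\square$
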